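# Globally Optimal Hidden Markov Anomaly Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Detectors with latent variables are trained by alternating inference with a convex step, which can stop at a poor local optimum. We prove that this procedure becomes a global optimizer if Gaussian noise, halved from step to step, is added before inference. Its success probability is bounded below in terms of how inference reacts to noise at the optimum, with no dependence on the dimension or on the rest of the landscape. A matching lower bound shows that no algorithm based on inference calls improves the exponent by more than a constant factor. For hidden Markov anomaly detection, we obtain a polynomial-time approximation scheme on arbitrary data and the exact optimum in smoothed polynomial time. For regularized EM, the exponent is given by the trace of the missing information.

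## 1. Introduction

Many anomalies in genomic and sensor data become visible only when an unobserved segmentation is taken into account. Görnitz et al. (2015) built such latent structure into the one-class support vector machine (OC-SVM), obtaining *hidden Markov anomaly detection* (HMAD). Their statistical guarantee concerns the global minimizer of a non-convex objective. Their algorithm is a difference-of-convex (DC) iteration from a random start, which need not find that minimizer. The same gap is present in latent structural SVMs (Yu & Joachims, 2009) and in EM (Dempster et al., 1977).

Existing theory leaves this gap open. The concave-convex procedure (Yuille & Rangarajan, 2003) is known to approach stationary points (Sriperumbudur & Lanckriet, 2009; Khamaru & Wainwright, 2018). Stronger conclusions assume a good initialization (Balakrishnan et al., 2017) or a particular Gaussian data model (Daskalakis et al., 2017; Chandrasekher et al., 2021), and random starts can fail even for Gaussian mixtures (Jin et al., 2016). Global bounds for Langevin dynamics are in general exponential in the dimension (Raginsky et al., 2017). Enumerating small sets of support vectors (Clarkson, 2010) avoids the dimension, but also enumerates their latent labels, which are exponentially many for sequences.

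In this paper, we analyze an *annealed* DC algorithm and determine the complexity of global training up to constants in the exponent. A single bound (Theorem 2) has the following consequences.

- On arbitrary data, a run has error at most $\epsilon$ with probability $\Omega(e^{-10\omega^2/\epsilon})$, where $\omega$ is a Gaussian width of the joint features.
- For HMAD with $K$ states and outlier fraction $\nu$, normalized error $\epsilon$ takes $(K/\nu)^{O(1/\epsilon)}$ runs, whatever the number, length and dimension of the sequences.
- After a random perturbation of the latent prior, polynomially many runs find the *exact* optimum.
- With marginalization in place of maximization, the number of runs is polynomial in $1/\epsilon$.

We also show that the bound is tight across all regular profiles of noise sensitivity, and that plain restarts do not attain it.

Adding decreasing noise to an alternating method is an old heuristic (Zeger et al., 1992; Celeux & Govaert, 1992); our contribution is its analysis. The closest guarantee we know is due to Karnin et al. (2012), who showed that random directions solve the furthest hyperplane problem approximately in time $n^{O(1/\theta^2)}$ at margin $\theta$. In our terms, that is a single noise level and two latent values. Our proof uses a Gaussian change of measure, familiar from PAC-Bayesian analysis (McAllester & Keshet, 2011). Like Schöning (1999), we bound the probability that a short run is steered to a fixed solution.

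Section 2 fixes the setting. Section 3 presents the algorithm and the main theorem, which Section 4 specializes to hidden Markov models. Section 5 gives the lower bounds, and Section 6 concludes. All proofs are in the supplementary material.

## 2. Latent Anomaly Detection

We are given inputs $x_1,\dots,x_n$, a finite latent space $\mathcal Z$, and a joint feature map with $\|\Psi(x_i,z)\|\le B$. Only the span of these vectors matters, so we work in $\mathbb R^p$, also when $\Psi$ is given by a kernel. None of our probability bounds depends on $p$. Put

$$F_i(w,z):=\langle w,\Psi(x_i,z)\rangle+\delta_i(z),\qquad h_i(w):=\max_{z\in\mathcal Z}F_i(w,z),$$

where the prior weights $\delta_i$ are arbitrary. *Inference* returns a maximizer $z_i(w)$, with ties broken by a fixed rule.

**Problem 1** (LATENT OC-SVM; Görnitz et al., 2015). *Given $\nu\in(0,1]$, minimize over $w\in\mathbb R^p$ and $\rho\in\mathbb R$*

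$$\frac12\|w\|^2-\rho+\frac1{\nu n}\sum_{i=1}^n\max\big(0,\rho-h_i(w)\big).$$

Eliminating $\rho$ by linear programming duality leaves

$$J(w):=\frac12\|w\|^2-\min_{\alpha\in\mathcal A}\sum_i\alpha_ih_i(w),\qquad \mathcal A:=\Big\{\alpha:\ 0\le\alpha_i\le\tfrac1{\nu n},\ \sum_i\alpha_i=1\Big\}.$$

This function is continuous and coercive. We write $w^*$ for a global minimizer, put $J^*:=J(w^*)$, and call $J(w)-J^*$ the *error* of $w$.

A DC step at a point $u$ freezes the labels $z_i(u)$ and minimizes

$$J_u(w):=\frac12\|w\|^2-\min_{\alpha\in\mathcal A}\sum_i\alpha_iF_i\big(w,z_i(u)\big).\tag{1}$$

This is an ordinary OC-SVM with offsets. Its minimizer $M(u)$ is a convex combination of joint feature vectors. Since $J_u\ge J$ and $J_u(u)=J(u)$, we have $M(w^*)=w^*$, and hence $\|w^*\|\le B$.

Throughout, $G$ is a standard Gaussian vector in $\mathbb R^p$. Inference, convex steps and Gaussian sampling are taken to be exact.

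## 3. Annealed Latent Anomaly Detection

### 3.1. Optimization Algorithm

The analysis uses only two properties of (1), so we state it for a general objective.

**Definition 1** (SURROGATES AND SENSITIVITY). *Let $J:\mathbb R^p\to\mathbb R$ have a global minimizer $w^*$. A family of* surrogates *is a measurable map $(u,w)\mapsto J_u(w)$ such that, for every $u$, we have $J_u\ge J$ and $J_u-\frac12\|\cdot\|^2$ is convex. Put $M(u):=\operatorname{argmin}_wJ_u(w)$. The* sensitivity *of $w^*$ at scale $s$ is*

$$D(s):=E\,J_{w^*+sG}(w^*)-J^*.$$

For Problem 1, $D(s)$ is the expected loss of the optimal detector when it must use labels inferred from a noisy copy of itself.

> **Algorithm 1** Annealed DC
>
> **input** start $w_0$, scale $s_1$, number of stages $m$
> **for** $j=1,\dots,m$ **do**
>  draw a fresh $G_j$ and put $u_j:=w_{j-1}+s_jG_j$
>  put $w_j:=M(u_j)$ (inference at $u_j$, then the convex step)
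>  put $s_{j+1}:=s_j/2$
> **end for**
> **return** $w_m$

The *standard schedule ending at $s$* takes $w_0=0$, $s_m=s$, and the least $m$ with $s_1\ge B$. One round of inference evaluates $J$, so we can repeat the algorithm and keep the best run.

### 3.2. Theoretical Analysis

**Theorem 2** (GLOBAL OPTIMIZATION BOUND). *In the setting of Definition 1, let*

$$\Lambda:=\frac{\|w_0-w^*\|^2}{2s_1^2}+4\sum_{j=1}^{m-1}\frac{D(s_j)}{s_j^2}.$$

*Every measurable set $A$ with $P(w^*+s_mG\in A)\ge\frac12$ satisfies*

$$P(u_m\in A)\ \ge\ \tfrac1{15}\,e^{-5\Lambda/4}.$$

*In particular, with at least this probability,*

$$J(w_m)-J^*+\tfrac12\|w_m-w^*\|^2\le 2D(s_m).$$

*Proof.* See Supplementary Material A, which also proves Theorems 3–5. □

The idea is that labels which serve $w^*$ well force the convex step to land near $w^*$, because otherwise it would beat the global optimum. The noise of the next stage then only has to cover the short distance that remains.

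To obtain a bound for arbitrary data, let $\omega>0$ be any number with

$$\omega\ \ge\ \max_i\,E\max_{z\in\mathcal Z}\langle G,\Psi(x_i,z)\rangle+B\sqrt{8\log(1/\nu)}.$$

The first term is at most $B\sqrt{2\log|\mathcal Z|}$, and can be far smaller for structured latent spaces. We show that $D(s)\le\omega s$ always holds.

**Theorem 3** (ARBITRARY DATA). *For every instance of Problem 1 and every $\epsilon>0$, the standard schedule ending at $\epsilon/(2\omega)$ has error at most $\epsilon$ with probability at least*

$$\tfrac1{30}\exp(-10\,\omega^2/\epsilon).$$

**Remark 1** (The original algorithm). The case $m=1$, $w_0=0$, $s_1=\epsilon/(2\omega)$ of Theorem 2 covers the plain DC algorithm with a Gaussian start. It succeeds with probability at least $\frac1{15}\exp(-\frac52B^2\omega^2/\epsilon^2)$. Theorem 10 shows that the square on $\epsilon$ is necessary there.

**Remark 2** (Other latent SVMs). Suppose $J=f-h$, where $f$ is 1-strongly convex and $h$ is a maximum of finitely many affine functions. Latent structural SVMs have this form. The same proof gives Theorem 3 with $\omega$ the Gaussian width of the slopes of $h$ and $B$ a bound on $\|w^*\|$.

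Exact minimization is NP-hard even for $\nu=1$ and $\Psi(x,\pm)=\pm x$: if the $x_i$ are the rows of a signed incidence matrix, it is the maximum cut problem. This changes under a perturbation in the spirit of Spielman & Teng (2004).

**Theorem 4** (EXACT OPTIMUM AFTER PERTURBATION). *Take any instance of Problem 1 and add independent exponential variables of mean $\sigma$ to all $\delta_i(z)$. With probability at least $4/5$ over this perturbation, the standard schedule ending at $\sigma/(140Bn)$ returns an exact global minimizer of the perturbed problem with probability at least*

$$\tfrac1{30}\,e^{-20\,\omega B/\sigma}\,(70n)^{-CB^2/(\nu\sigma)},$$

*where $C$ is an absolute constant.*

For fixed $\nu$ and $B^2/\sigma$, the number of runs is polynomial in $n$ and $|\mathcal Z|$. For comparison, the smoothed analysis of $k$-means (Arthur et al., 2011) bounds the time to reach a local optimum.

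Smooth objectives need no perturbation.

**Theorem 5** (SMOOTH DC PROGRAMS). *Let $J=f-h$, where $f$ is 1-strongly convex and $h$ is convex and twice continuously differentiable, with $\operatorname{tr}\nabla^2h\le\kappa$ everywhere. Let $J_u$ replace $h$ by its tangent at $u$. Suppose a global minimizer satisfies $\|w_0-w^*\|\le R$, and let $0<\epsilon\le R^2$. Take $s_m=\sqrt{\epsilon/(2\kappa)}$ and the least $m$ with $s_1\ge R/\sqrt\kappa$. Then the error is at most $\epsilon$ with probability at least*

$$\tfrac1{15}\big(\epsilon/(10R^2)\big)^{4\kappa}.$$

**Remark 3** (EM). Let the complete data follow an exponential family with sufficient statistic $\Psi$ and finite log-partition function. Add $\frac\lambda2\|w\|^2$ to the average negative marginal log-likelihood and divide by $\lambda$. Then $M$ is the EM step, and $\lambda\nabla^2h$ is the average posterior covariance of $\Psi$, that is, the missing information. In particular one may take $\kappa=B^2/\lambda$. Dempster et al. (1977) related the *local* rate of EM to the largest fraction of missing information. Theorem 5 bounds the cost of *global* optimization by the trace of the missing information, measured against $\lambda$.

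## 4. Hidden Markov Anomaly Detection

Inputs are now sequences $x=(x^1,\dots,x^T)$, and $\mathcal Z$ consists of paths over $K\ge2$ states. A state model may restrict the first state, the last state and the transitions. The prior is additive along the path, so inference is Viterbi decoding.

**Definition 2** (HIDDEN MARKOV JOINT FEATURE MAP; Görnitz et al., 2015). *For an emission feature map $\phi$, let $\Psi$ be given by*

$$\langle w,\Psi(x,z)\rangle=\sum_{t=1}^T\Big(w^{\rm trans}_{z^{t-1},z^t}+\langle w^{\rm em}_{z^t},\phi(x^t)\rangle\Big),$$

*with no transition term at $t=1$. We call the summands* local scores.

The scale of the features is $S:=\max_i\sum_t\sqrt{1+\|\phi(x_i^t)\|^2}$, and we measure errors in units of $S^2$.

**Theorem 6** (APPROXIMATION SCHEME FOR HMAD). *For all data, state models and priors, and all $\epsilon\in(0,1]$, a standard schedule with $O(\log(2/\epsilon)+\log\log(2K/\nu))$ stages has error at most $\epsilon S^2$ with probability at least*

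$$\tfrac1{30}\,(K/\nu)^{-120/\epsilon}.$$

*Proof.* See Supplementary Material B, which also proves Theorem 7. □

**Remark 4** (Relative error). Suppose that $\delta_i=0$, $\|\phi\|\le1$, $T\ge2$, and that a constant path is allowed. Placing weight $T-1$ on its transition shows $J^*\le-(T-1)^2/2\le-S^2/16$. The error in Theorem 6 is then at most $16\epsilon|J^*|$.

Theorem 4 perturbs every path separately, which would destroy Viterbi decoding. It suffices to perturb single positions.

**Theorem 7** (EXACT HMAD IN SMOOTHED POLYNOMIAL TIME). *For all $K,\nu,\sigma$ there is a constant $c$ with the following property. Take any data with $\|\phi\|\le1$, allow all paths, and use the feature map $\Psi/T$. Let*

$$\delta_i(z)=\frac1T\sum_t\xi_{i,t,z^t},$$

*where the $\xi_{i,t,k}$ are independent exponential variables of mean $\sigma$. With probability at least $4/5$ over $\xi$, a standard schedule with at most $c\log(2nT)$ stages returns an exact global minimizer with probability at least $(2nT)^{-c}$.*

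## 5. Optimality Analysis

We compare Algorithm 1 with three classes of competitors. The proofs are in Supplementary Material C.

### 5.1. Algorithms Based on Inference

An *inference algorithm* accesses the instance only by submitting $(i,u)$ and receiving $\Psi(x_i,z_i(u))$ and $\delta_i(z_i(u))$. It may be adaptive, randomized and computationally unbounded. In this subsection we allow compact latent spaces.

Fix $s_1>0$ and put $s_j=2^{1-j}s_1$. A *regular profile* is a sequence with $d_1\ge2$ and $d_j\le d_{j+1}\le2d_j$. Put

$$\epsilon_j:=d_js_j^2,\qquad \Sigma_m:=d_1+\dots+d_m.$$

Let $\mathcal C$ be the class of instances of Problem 1 that have a global minimizer with $\|w^*\|^2\le\epsilon_1$ and $D(s_j)\le\epsilon_j$ for all $j$. The two extreme profiles correspond to the bounds $D(s)\le\omega s$ and $D(s)\le\kappa s^2$.

**Theorem 8** (OPTIMALITY FOR EVERY PROFILE). *For every regular profile and every $m$:*

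*(a) On every instance in $\mathcal C$, Algorithm 1 with $w_0=0$ has error at most $2\epsilon_m$ with probability at least $\frac1{15}e^{-6\Sigma_m}$.*

*(b) For every inference algorithm making at most $q$ calls, there is an instance in $\mathcal C$ with $n=\nu=1$ on which its error is below $\epsilon_m/600$ with probability at most $(q+1)2^{-\Sigma_m/4}$.*

We have $2\epsilon_{m+11}<\epsilon_m/600$ and $\Sigma_{m+11}\le2^{12}\Sigma_m$. For large $\Sigma_m$, the optimal number of inference rounds is therefore $e^{\Theta(\Sigma_m)}$, and the same halving schedule attains it for every profile. For $m=1$ the hard instances have width at most $d_1s_1$, so the exponent $\omega^2/\epsilon$ in Theorem 3 is also optimal up to a constant.

### 5.2. Algorithms That Read the Whole Input

**Theorem 9** (OPTIMALITY FOR HMAD). *Under the exponential time hypothesis (ETH), no algorithm solves HMAD to error $\epsilon S^2$ in time $g(\epsilon)(KnT)^{o(1/\epsilon)}$ for a computable function $g$. This holds even for scalar features, $\delta_i=0$ and $\nu=1/n$, with the state model part of the input. Under randomized ETH, it also holds for randomized algorithms.*

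### 5.3. Restarts without Annealing

**Theorem 10** (ANNEALING IS NEEDED). *For every sufficiently small $\epsilon$, there is an instance with $B=1$ and $\omega=3$ on which the plain DC algorithm, started from a centered isotropic Gaussian of any scale and run to convergence, has error at most $\epsilon$ with probability at most $e^{-1/(32\epsilon^2)}$.*

On the same instance, Algorithm 1 succeeds with probability at least $\frac1{30}e^{-90/\epsilon}$.

## 6. Conclusion

We showed that geometrically decreasing noise turns the DC algorithm of latent anomaly detection into a global optimizer whose exponent is optimal up to a constant factor. The exponent is a sum over scales of the sensitivity of the optimum. For HMAD this yields an approximation scheme on all data and exact solutions of perturbed instances. The argument applies equally to latent structural SVMs and regularized EM.

The constants are large, and we report no experiments. The exponents in Theorems 4 and 7 grow as the perturbation shrinks. The proofs also need strongly convex surrogates, so unregularized Baum–Welch training is not covered.

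# Supplementary Material

## A. Proofs of Results in Section 3.2

*Proof of Theorem 2.* We may assume $\Lambda<\infty$. Strong convexity gives $J_u(w^*)\ge J_u(M(u))+\frac12\|M(u)-w^*\|^2$. Since $J_u\ge J$, every $u$ satisfies

$$J(M(u))-J^*+\tfrac12\|M(u)-w^*\|^2\ \le\ J_u(w^*)-J^*.\tag{A.1}$$

Here $J(M(u))-J^*\ge0$, because $w^*$ is a global minimizer.

Let $P$ be the law of $(u_1,\dots,u_m)$ in Algorithm 1. Let $Q$ be the law under which the vectors $H_j:=(u_j-w^*)/s_j$ are independent standard Gaussians. Under both laws put $w_j=M(u_j)$ for $j\ge1$, and $a_j:=(w^*-w_{j-1})/s_j$. Comparing the conditional Gaussian densities gives

$$L:=\log\frac{dQ}{dP}=\sum_{j=1}^m\frac{\|H_j+a_j\|^2-\|H_j\|^2}2=\sum_{j=1}^m\Big(\tfrac12\|a_j\|^2+\langle a_j,H_j\rangle\Big).$$

For $j\ge2$, (A.1) yields $E_Q\frac12\|a_j\|^2\le D(s_{j-1})/s_j^2=4D(s_{j-1})/s_{j-1}^2$. Therefore

$$\sum_{j=1}^mE_Q\tfrac12\|a_j\|^2\le\Lambda.$$

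Let $\mathcal E=\{u_m\in A\}$ and $q=Q(\mathcal E)\ge\frac12$. Under $Q$, this event depends only on $H_m$, which is independent of $a_1,\dots,a_m,H_1,\dots,H_{m-1}$. Moreover $E_Q\langle a_j,H_j\rangle=0$, since $a_j$ is independent of $H_j$. Hence

$$E_Q[L\mid\mathcal E]\le\Lambda+\big\langle E_Qa_m,\ E_Q[H_m\mid\mathcal E]\big\rangle.$$

For a unit vector $e$, Cauchy–Schwarz gives $E_Q[\langle e,H_m\rangle(\mathbf 1_{\mathcal E}-q)]\le\sqrt{q(1-q)}\le q$. Thus $\|E_Q[H_m\mid\mathcal E]\|\le1$. Also $\|E_Qa_m\|\le\sqrt{2\Lambda}\le\Lambda/4+2$. By Jensen's inequality,

$$P(\mathcal E)=q\,E_Q[e^{-L}\mid\mathcal E]\ge\tfrac12e^{-5\Lambda/4-2}\ge\tfrac1{15}e^{-5\Lambda/4}.$$

For the last claim take $A=\{u:J_u(w^*)-J^*\le2D(s_m)\}$. This set qualifies by Markov's inequality, and (A.1) gives the conclusion. □

For Problem 1, write $z_i^*:=z_i(w^*)$ and $b_i(u):=F_i(w^*,z_i^*)-F_i(w^*,z_i(u))$.

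**Lemma 1.** *For every $u$,*

$$0\le b_i(u)\le\big\langle u-w^*,\ \Psi(x_i,z_i(u))-\Psi(x_i,z_i^*)\big\rangle,\tag{A.2}$$

$$J_u(w^*)-J^*\le\max_{\alpha\in\mathcal A}\sum_i\alpha_ib_i(u)\le\frac1{\nu n}\sum_ib_i(u).\tag{A.3}$$

*Moreover, $D(s)\le\omega s$ for all $s>0$.*

*Proof.* The two inequalities in (A.2) express the optimality of $z_i^*$ at $w^*$ and of $z_i(u)$ at $u$. For (A.3), take the $\alpha$ attaining the minimum in $J_u(w^*)$ and use it in $J(w^*)$.

Put $Y_i:=\max_z\langle G,\Psi(x_i,z)-\Psi(x_i,z_i^*)\rangle$, so that $b_i(w^*+sG)\le sY_i$. The variable $Y_i$ is a $2B$-Lipschitz function of $G$, with mean at most $\omega_0:=\max_iE\max_z\langle G,\Psi(x_i,z)\rangle$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.5) gives $Ee^{\lambda Y_i}\le e^{\lambda\omega_0+2\lambda^2B^2}$ for $\lambda>0$. For $\alpha\in\mathcal A$, Jensen's inequality gives

$$\lambda\sum_i\alpha_iY_i\le\sum_i\alpha_i\log(n\alpha_i)+\log\frac1n\sum_ie^{\lambda Y_i},$$

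and the first sum on the right is at most $\log(1/\nu)$. Consequently

$$D(s)/s\le\omega_0+2\lambda B^2+\lambda^{-1}\log(1/\nu).$$

Taking the infimum over $\lambda$ completes the proof. □

*Proof of Theorem 3.* We have $\|w^*\|\le B\le s_1$ and $\sum_{j<m}1/s_j\le1/s_m$. Lemma 1 gives $2D(s_m)\le\epsilon$ and

$$\Lambda\le\tfrac12+4\omega/s_m=\tfrac12+8\omega^2/\epsilon.$$

Apply Theorem 2 and use $e^{-5/8}/15\ge1/30$. □

The next lemma adapts the isolation argument of Mulmuley et al. (1987) and Beier & Vöcking (2006). It shows that near-ties are rare at the optimum, although the optimum depends on the perturbation. For perturbed instances, $w^*$ denotes the lexicographically smallest global minimizer.

**Lemma 2.** *Fix an instance, an index $i$, and a partition of $\mathcal Z$ into nonempty classes $\mathcal Z_k$. Add $\xi_k$ to $\delta_i$ on $\mathcal Z_k$, where the $\xi_k$ are independent exponential variables of mean $\sigma$. In the perturbed instance, let $k^*$ be the class of $z_i^*$ and put $\gamma_k:=h_i(w^*)-\max_{z\in\mathcal Z_k}F_i(w^*,z)$. Then every measurable $\varphi\ge0$ satisfies*

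$$E\sum_{k\ne k^*}\varphi(\gamma_k)\le\frac1\sigma\int_0^\infty\varphi(t)\,e^{t/\sigma}\,dt.$$

*Proof.* We may assume that there are at least two classes. Fix $k$ and forbid the class $\mathcal Z_k$ for input $i$. This gives a score $h_i'\le h_i$ and an objective $J'\ge J$, with lexicographically smallest minimizer $w'$. The number

$$\theta_k:=h_i'(w')-\max_{z\in\mathcal Z_k}\big(F_i(w',z)-\xi_k\big)$$

does not depend on $\xi_k$.

Suppose $k\ne k^*$. Then $J'(w^*)=J^*$, so the minimizers of $J'$ form a subset of those of $J$ that contains $w^*$. Hence $w'=w^*$ and $\gamma_k=\theta_k-\xi_k\ge0$. In particular, $\xi_k>\theta_k$ forces $k=k^*$, and so $\sum_kP(\xi_k>\theta_k)\le1$.

The exponential density $p_\sigma$ satisfies $p_\sigma(\theta-t)\le\sigma^{-1}e^{t/\sigma}P(\xi_k>\theta)$ for all real $\theta$ and $t\ge0$. Therefore

$$E\big[\mathbf 1_{k\ne k^*}\varphi(\gamma_k)\big]\le E\int_0^\infty\varphi(t)\,p_\sigma(\theta_k-t)\,dt\le\frac{P(\xi_k>\theta_k)}\sigma\int_0^\infty\varphi(t)\,e^{t/\sigma}dt.$$

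Summing over $k$ proves the claim. □

*Proof of Theorem 4.* Fix $i$ and apply Lemma 2 with singleton classes, conditionally on the perturbations of the other inputs. A label $z\ne z_i^*$ is inferred at $w^*+sG$ only if

$$s\langle G,\Psi(x_i,z)-\Psi(x_i,z_i^*)\rangle\ge\gamma_z.$$

This has probability at most $\exp(-\gamma_z^2/(8B^2s^2))$ over $G$, and if $z$ is inferred then $b_i=\gamma_z$.

Let $s\le\sigma/(2B)$ and substitute $t=2Bsr$ in Lemma 2. We have $\int_0^\infty e^{r-r^2/2}dr<3.5$ and $\int_0^\infty re^{r-r^2/2}dr<4.5$. Averaging over both $\xi$ and $G$ gives

$$P\big(z_i(w^*+sG)\ne z_i^*\big)\le\frac{7Bs}\sigma,\qquad E\,b_i(w^*+sG)\le\frac{18B^2s^2}\sigma.\tag{A.4}$$

Let $A:=\{u:z_i(u)=z_i^*\text{ for all }i\}$. On $A$ we have $J_u=J_{w^*}$, and hence $M(u)=w^*$. By (A.4), the probability over $G$ that $w^*+s_mG\notin A$ has mean at most $1/20$. It is therefore at most $1/2$, except with probability $1/10$ over $\xi$.

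By Lemma 1, the stages with $s_j>\sigma/(2B)$ contribute at most $16\omega B/\sigma$ to $\Lambda$. There are at most $\log_2(70n)$ other stages $j<m$. By (A.3) and (A.4), each contributes at most $72B^2/(\nu\sigma)$ in expectation. So, except with probability $1/10$ over $\xi$,

$$\Lambda\le\frac12+\frac{16\,\omega B}\sigma+\frac{720B^2}{\nu\sigma}\log_2(70n).$$

Apply Theorem 2 to $A$. □

*Proof of Theorem 5.* By convexity of $h$,

$$J_u(w^*)-J^*=h(w^*)-h(u)-\langle\nabla h(u),w^*-u\rangle\le\langle\nabla h(u)-\nabla h(w^*),u-w^*\rangle.$$

The gradient of $h$ is $\kappa$-Lipschitz, so Gaussian integration by parts applies and gives

$$D(s)\le s^2E\operatorname{tr}\nabla^2h(w^*+sG)\le\kappa s^2.$$

Thus $2D(s_m)\le\epsilon$. Since $m-1\le1+\frac12\log_2(2R^2/\epsilon)$,

$$\tfrac54\Lambda\le\tfrac54\Big(\tfrac92\kappa+2\kappa\log_2\frac{2R^2}\epsilon\Big)\le4\kappa\log\frac{10R^2}\epsilon.$$

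Theorem 2 gives the claim. □

## B. Proofs of Results in Section 4

*Proof of Theorem 6.* The triangle inequality allows $B=S$. At $w=G$, the local score at position $t$ is one of at most $K^2$ centered Gaussians, each of variance at most $1+\|\phi(x_i^t)\|^2$. Maximizing at each position separately gives

$$E\max_z\langle G,\Psi(x_i,z)\rangle\le2S\sqrt{\log K}.$$

By Cauchy–Schwarz, we may take $\omega^2=12S^2\log(K/\nu)$. Apply Theorem 3 with error $\epsilon S^2$. The bound on the number of stages follows from $B/s_m=2\sqrt{12\log(K/\nu)}/\epsilon$. □

*Proof of Theorem 7.* Constants $C$ may depend on $K,\nu,\sigma$ and change from line to line. We may take $B=\sqrt2$ and $\omega\le C$. All local scores at $w^*$ have absolute value at most $\sqrt2\|w^*\|\le2$.

Let $Y_{it}$ be the largest absolute local score of $G$ at position $t$ of input $i$, and put $Y:=\max_{i,t}Y_{it}$. Then $EY_{it}^2\le C$ and $P(Y>y)\le2nTK^2e^{-y^2/4}$. Hence there is $s_0=1/(C\sqrt{\log(2nT)})$ with $E[Y^2\mathbf 1_{Y>1/s_0}]\le1$.

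Fix $s\le s_0$ and put $u=w^*+sG$. By (A.2), $b_i(u)\le2sY$. Therefore

$$P(sY>1)\le s^2,\qquad E\big[b_i(u)\mathbf 1_{sY>1}\big]\le2s^2.\tag{B.1}$$

Fix $i$. Call position $t$ an *anchor* if the largest of $\xi_{i,t,1},\dots,\xi_{i,t,K}$ exceeds the second largest by more than 12. By memorylessness, positions are anchors independently with probability $e^{-12/\sigma}$.

Suppose $sY\le1$. All local scores at $w^*$ and at $u$ then lie in $[-3,3]$, so changing one label changes their sum by at most 12. Both $z_i^*$ and $z_i(u)$ therefore take the leading label at every anchor.

For a position $t$, let $l<t<r$ be the nearest anchors on either side, with $l=0$ or $r=T+1$ if there is none. Put

$$W_t:=2\sum_{l<v\le\min(r,T)}Y_{iv},\qquad \gamma_t:=T\Big(h_i(w^*)-\max_{z:\ z^t\ne(z_i^*)^t}F_i(w^*,z)\Big).$$

Suppose the two paths differ at $t$. Replace the part of $z_i^*$ strictly between $l$ and $r$ by that of $z_i(u)$, and let $\Delta$ be the resulting decrease in $TF_i(w^*,\cdot)$. Then $\Delta\ge\gamma_t$ by definition. The reverse exchange cannot improve $z_i(u)$ at $u$, so $\Delta\le sW_t$. Finally, $Tb_i(u)$ is the sum of these decreases over the segments on which the paths differ. Thus, on the event $sY\le1$, the paths can differ at $t$ only if $\gamma_t\le sW_t$, and

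$$b_i(u)\le\frac1T\sum_tsW_t\,\mathbf 1[\gamma_t\le sW_t].\tag{B.2}$$

Condition on $G$ and on all perturbations except those at $(i,t)$. This fixes $W_t$. Apply Lemma 2 to the partition of paths by their label at $t$, with mean $\sigma/T$. It gives

$$P(\gamma_t\le a)\le\min(1,e^{a/\sigma}-1)\le2a/\sigma\qquad(a\ge0).$$

The distances $t-l$ and $r-t$ have geometric tails and are independent of $G$, so $EW_t^2\le C$. Combining this with (A.3), (B.1) and (B.2), we obtain, for $s\le s_0$,

$$E_\xi D(s)\le Cs^2,\qquad P\big(z_i(u)\ne z_i^*\text{ for some }i\big)\le CnTs.$$

Take $s_m=1/(C'nT)$, with $C'$ so large that $s_m\le s_0$ and the last probability is at most $1/20$. The standard schedule then has at most $C\log(2nT)$ stages. Those with $s_j>s_0$ contribute at most $8\omega/s_0$ to $\Lambda$, and each of the others contributes at most $C$ in expectation.

By two applications of Markov's inequality, with probability at least $4/5$ over $\xi$ we have both $\Lambda\le C\log(2nT)$ and $P(w^*+s_mG\in A)\ge\frac12$, where $A=\{u:z_i(u)=z_i^*\text{ for all }i\}$. Since $M(u)=w^*$ on $A$, Theorem 2 completes the proof. □

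## C. Proofs of Results in Section 5

*Proof of Theorem 8.* Part (a) follows from Theorem 2, because $\Lambda\le d_1/2+4\Sigma_{m-1}\le\frac92\Sigma_m$.

For (b) we hide a small well in a flat region, in the manner of Nemirovski & Yudin (1983), and shape the region to fit the profile. Put $N_0:=0$, $N_j:=\lfloor d_j/2\rfloor\ge d_j/4$, and $N:=N_m$. Define the box

$$\mathcal B:=\prod_{k=1}^N[0,a_k],\qquad a_k:=s_j\ \text{ for }N_{j-1}<k\le N_j.$$

Let $\Pi$ be the projection onto $\mathcal B$, let $v\in\mathcal B$, and put $\eta:=\epsilon_m/600$.

Take $n=\nu=1$. Each $y\in\mathcal B$ is a latent value with feature vector $y$ and prior $-\frac12\|y\|^2$. One further value $\star$ has feature vector $v$ and prior $\eta-\frac12\|v\|^2$. Then

$$J(w)=\min\Big(\tfrac12\|w-\Pi w\|^2,\ \tfrac12\|w-v\|^2-\eta\Big),\qquad w^*=v,\quad J^*=-\eta,$$

and inference at $u$ returns $\Pi u$ or $\star$.

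*The instance belongs to $\mathcal C$.* Regularity gives $\epsilon_{j+1}\le\epsilon_j/2$. Hence, for every $j$,

$$\sum_k\min(s_j^2,a_k^2)\le\sum_{l\ge j}N_ls_l^2\le\frac12\sum_{l\ge j}\epsilon_l\le\epsilon_j.\tag{C.1}$$

The case $j=1$ gives $\|v\|^2\le\epsilon_1$.

If inference returns $\star$, then $J_u(v)=J^*$. Otherwise $J_u(v)-J^*=\frac12\|\Pi u-v\|^2+\eta$ and $\eta\le\frac12\|u-v\|^2$. For $u=v+s_jG$, coordinate $k$ of $\Pi u-v$ is at most $\min(s_j|G_k|,a_k)$ in absolute value. So (C.1) gives

$$D(s_j)\le\tfrac12\epsilon_j+\min\big(\eta,\tfrac12Ns_j^2\big)\le\epsilon_j.$$

The last step uses $\eta\le\epsilon_j/2$ for $j\le m$, and $N\le d_j$ for $j>m$.

*The well is hard to find.* Projection onto a convex set satisfies $\|u-v\|^2\ge\|u-\Pi u\|^2+\|\Pi u-v\|^2$. A call at $u$ can therefore return $\star$ only if $\|\Pi u-v\|^2\le2\eta$. An output $w$ has error below $\eta$ only if $\|w-v\|^2<2\eta$.

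Draw $v$ uniformly from $\mathcal B$. A ball of radius $\sqrt{2\eta}$ has volume at most $(4\pi e\eta/N)^{N/2}\le(s_m/2)^N$. Any fixed such ball contains $v$ with probability at most

$$\prod_{j=1}^m\Big(\frac{s_m}{2s_j}\Big)^{N_j-N_{j-1}}=2^{-(N_1+\dots+N_m)}\le2^{-\Sigma_m/4}.$$

Fix the random seed of the algorithm and run it on the instance without $\star$. Its calls and its output determine at most $q+1$ balls, independently of $v$. If $v$ lies in none of them, the run on the true instance is identical and fails. Averaging over the seed and over $v$ proves (b).

For $m=1$, the Gaussian width of the features is $Ns_1/\sqrt{2\pi}\le d_1s_1$, as used after the theorem. □

*Proof of Theorem 9.* We use the following result of Karthik C. S. et al. (2019). Under ETH, for no computable $g$ can one find, in time $g(k)N^{o(k)}$, a dominating set of size at most $4k$ in an $N$-vertex graph that has one of size $k$. The reduction also gives the randomized statement under randomized ETH.

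Let the graph have vertices $1,\dots,N$ and closed neighborhoods $U_1,\dots,U_N$. We use $T=N+2$ positions, numbered $0,\dots,N+1$. The states are the vertices together with $c_0,\dots,c_{N-1}$ and $c'_2,\dots,c'_{N+1}$. Paths start in $c_0$ and end in $c'_{N+1}$. The allowed transitions are

$$c_{t-1}\to c_t,\qquad c'_t\to c'_{t+1},\qquad c_{t-1}\to v\to c'_{t+1}\quad(v\in U_t).$$

At position $i\in\{1,\dots,N\}$, an allowed path of length $T$ is in $c_i$, in $c_i'$, or in a vertex of $U_i$. Every vertex of $U_i$ occurs there on some path.

Take $n=N$ inputs with scalar features $\phi(x_i^t)=\beta\,\mathbf 1[t=i]$, where $\beta=5Tk$. Then $S\le T+\beta\le1.2\beta$. With $\nu=1/n$, the objective is $J(w)=\frac12\|w\|^2-\min_ih_i(w)$.

Putting emission weight $\beta/k$ on a dominating set of size $k$, and zero elsewhere, shows $J^*\le-\beta^2/(2k)$. Let $w$ have error at most $S^2/(6k)\le\beta^2/(4k)$. Then $w\ne0$ and

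$$\min_ih_i(w)\ge\frac12\|w\|^2+\frac{\beta^2}{4k}\ge\frac{\beta\|w\|}{\sqrt{2k}}.$$

Transitions contribute at most $T\|w\|$ to a score. So, for each $i$, some state available at position $i$ has emission weight at least

$$\|w\|\Big(\frac1{\sqrt{2k}}-\frac1{5k}\Big)\ge\frac{\|w\|}{2\sqrt k}.$$

At most $4k$ states have such a weight. Replacing each $c_i$ or $c_i'$ with $1\le i\le N$ among them by vertex $i$ yields a dominating set of size at most $4k$. Since $KnT=O(N^3)$ and $\epsilon=1/(6k)$, the theorem follows. □

*Proof of Theorem 10.* Put $a=4\epsilon<\frac12$ and $N=\lceil e^{1/a}\rceil$. Take $n=\nu=1$, zero prior, and the feature vectors

$$e_0\qquad\text{and}\qquad(1-a)e_0\pm\sqrt a\,e_k\quad(1\le k\le N),$$

where $e_0,\dots,e_N$ are orthonormal. Their norms are at most 1, and their Gaussian width is at most $a+\sqrt{2a\log(2N)}\le3$.

The step $M(u)$ returns a feature vector with the largest inner product with $u$. The optimum is $w^*=e_0$, with $J^*=-\frac12$. Every other feature vector $y$ is a fixed point, because $\|y\|^2=1-a+a^2$ exceeds its inner product with each of the others. Its error is $a(1-a)/2>\epsilon$.

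A run started at a positive multiple of $G$ therefore succeeds only if its first step returns $e_0$. This requires $aG_0\ge\sqrt a\max_{k\ge1}|G_k|$. In that case either $G_0\ge1/a$ or $\max_{k\ge1}|G_k|\le a^{-1/2}$. The first event has probability at most $\frac12e^{-1/(2a^2)}$. By the Gaussian tail lower bound, the second has probability at most

$$\exp\big(-N\,P(|G_1|>a^{-1/2})\big)\le\exp\big(-c\sqrt a\,e^{1/(2a)}\big)$$

for an absolute constant $c>0$. For small $a$, this is also at most $\frac12e^{-1/(2a^2)}$. The two bounds add up to $e^{-1/(32\epsilon^2)}$. □
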